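\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lup}{\overline{\Lambda}}
\newcommand{\Llo}{\underline{\Lambda}}
\newcommand{\II}{\mathcal{I}}

\title{\bfseries A Sharp Barrier Threshold for Global Optimality in Regularized Interior Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safeguarded augmented Lagrangian methods find global minimizers when their subproblems are solved globally.
The same has been asserted for De~Marchi's regularized interior point method, which adds a barrier $b$ and adapts the penalty and barrier parameters by two separate tests.
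We disprove this assertion and locate where it breaks down.
For convex barriers, fixed reduction factors and positive test ratios, the outcome depends on how $\ln^2 b(t)/\ln(1/t)$ compares, as $t\to0$, with an explicit constant.
Below the constant, all limit points of bounded runs on feasible problems are global minimizers, provided that the origin is infeasible.
Above it, for each barrier of finite order, there is a smooth problem in two variables on which every run converges to a point that is not globally optimal.
In particular, no tuning of these parameters saves the inverse barrier.
For the logarithmic barrier, we show that the proviso on the origin is needed for some parameters, and that the worst-case number of outer iterations of bounded runs on feasible problems is of order exactly $\ln^2(1/\varepsilon)$ for tolerance $\varepsilon$.
\end{abstract}

\noindent{\small\textbf{AMS MSC.} 65K05, 90C26, 90C30, 90C51}

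\section{Introduction}

A basic test for a constrained optimization method is what it achieves with an ideal subsolver.
If it misses the solution even when every subproblem is solved to global optimality, the defect lies in its outer loop.
We apply this test to a method for the nonconvex program
\begin{equation}\label{eq:P}\tag{P}
	\operatorname*{minimize}_x\quad f(x)
	\qquad\text{subject to}\quad c(x)=0,\quad x\ge0,
\end{equation}
with continuously differentiable $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$.

The regularized interior point method of De~Marchi \cite{demarchi} treats the equalities by a safeguarded augmented Lagrangian (AL) and the bounds by a general barrier.
It reduces the penalty parameter $\rho$ when $\|c(x)\|$ fails to contract.
Separately, it reduces the barrier parameter $\mu$ when the complementarity residual $\|\min\{x,-z\}\|$ fails to contract, where $z$ is the bound multiplier.
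The main theorem of \cite{demarchi} gives asymptotic KKT stationarity of feasible limit points, for any barrier.
The paragraph after \cite[Prop.~4.3]{demarchi} adds that, with global subproblem solutions, limit points minimize the constraint violation and, subject to that, the objective.
This is true for safeguarded AL methods without a barrier \cite{bfm}, \cite[Ch.~5]{bm}, whose theory is cited in support.

The classical theory of mixed penalty--barrier methods relies on an interiority assumption \cite{fm}, which excludes some of the degenerate problems that regularization is meant for.
Without it, relative rates matter: Haeser, Hinder and Ye \cite{hhy} show that the multipliers can diverge when infeasibility falls faster than $\mu$.
In \cite{demarchi}, however, the rates are outcomes of the two tests.
General barriers, including the inverse barrier, are also used in the penalty--barrier framework \cite{dt}.
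For AL methods with a contraction test, Birgin and Mart\'inez \cite{bmcomplexity} bound the number of outer iterations by a product of two logarithms; see \cite{elastic} for recent related upper bounds.
We are not aware of an earlier example that attains such a product, nor of a result on which barriers are compatible with such tests.

We study the method with convex barriers, global subproblem solutions, fixed reduction factors $\kappa_\rho,\kappa_\mu\in(0,1)$ and test ratios $\theta_\rho,\theta_\mu\in(0,1)$.
The critical growth of the barrier turns out to be
\begin{equation}\label{eq:threshold}
	b(t)=\exp\sqrt{\Lambda^\ast\ln(1/t)},
	\qquad
	\Lambda^\ast:=\frac{8\ln(1/\kappa_\mu)\ln(1/\theta_\mu)}{\ln(1/\kappa_\rho)} .
\end{equation}
With a smaller constant in place of $\Lambda^\ast$, bounded runs on feasible problems with $c(0)\neq0$ have only global minimizers as limit points (Theorem~\ref{thm:below}).
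With a larger one, or faster growth of finite order, this fails for every run on a suitable $C^\infty$ problem (Theorem~\ref{thm:above}).
The cause is a sawtooth in the complementarity residual, which can hold $\mu_k$ at $e^{-\Theta(\sqrt k)}$ while $\rho_k$ decays geometrically.
With the logarithmic barrier, the same sawtooth can force order $\ln^2(1/\varepsilon)$ outer iterations, even under the LICQ and with a constant penalty parameter (Theorem~\ref{thm:outer}).
Finally, if $c(0)=0$, the logarithmic barrier fails for some parameters on a problem in one variable (Proposition~\ref{prop:origin}).
None of this contradicts the stationarity results of \cite{demarchi}.

\paragraph*{Outline}
Sections~\ref{sec:barriers} and~\ref{sec:algorithm} describe the barriers and the algorithm.
Section~\ref{sec:convergence} proves the positive results and Section~\ref{sec:lower} constructs the matching examples.
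Section~\ref{sec:conclusion} lists what remains open.

\paragraph*{Notation}
Norms are Euclidean, minima and inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.
We write $a_k\sim a_k'$ if $a_k/a_k'\to1$, and set $\Gamma:=\ln(1/\kappa_\mu)\ln(1/\theta_\mu)$.

\section{Barriers and Complementarity}\label{sec:barriers}

\begin{defn}[Barrier]
A \emph{barrier} is a convex, continuously differentiable function $b\colon(0,\infty)\to\R$ such that $b'<0$, $b(t)\to\infty$ as $t\to0$, and $b'(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{defn}[Growth]
The \emph{lower} and \emph{upper index} of a barrier are
\[
	\Llo(b):=\liminf_{t\to0}\frac{\ln^2 b(t)}{\ln(1/t)},
	\qquad
	\Lup(b):=\limsup_{t\to0}\frac{\ln^2 b(t)}{\ln(1/t)} .
\]
The barrier has \emph{finite order} $p\in[0,\infty)$ if $|b'(t)|=t^{-1-p+o(1)}$ as $t\to0$.
\end{defn}

The barriers $-\ln t$ and $\ln(1+1/t)$ have order and indices zero.
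For $p>0$, the barrier $t^{-p}$ has order $p$ and infinite indices; the inverse barrier is the case $p=1$.
A barrier that equals $\exp\sqrt{\Lambda\ln(1/t)}$ near zero has order zero and both indices equal to $\Lambda$.

For $\mu>0$, let $h(\mu)$ be the unique solution of $t=\mu|b'(t)|$.
It is nondecreasing in $\mu$ and tends to zero with $\mu$.
The complementarity residual of a coordinate with value $t$ is $\min\{t,\mu|b'(t)|\}$.
It never exceeds $h(\mu)$, and it equals $t$ when $t\le h(\mu)$.

\begin{lem}\label{lem:h}
If $\Lup(b)<\infty$, then $h(\mu)\le\mu^{1/2-o(1)}$ as $\mu\to0$.
If $b$ has order $p$, then $h(\mu)=\mu^{1/(p+2)+o(1)}$, and $\Llo(b)=\infty$ in case $p>0$.
\end{lem}
\begin{proof}
Convexity gives $t|b'(2t)|\le b(t)-b(2t)\le b(t)$ for small $t$.
If $\Lup(b)<\infty$, then $b(t)=t^{-o(1)}$, and hence $|b'(t)|\le t^{-1-o(1)}$.
If $b$ has order $p>0$, then $b(t)\ge t^{-p+o(1)}$.
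The claims on $h$ follow from $h=\mu|b'(h)|$.
\end{proof}

\section{Algorithm and Update Rules}\label{sec:algorithm}

After the auxiliary variable is eliminated and a constant is dropped, the subproblem of \cite{demarchi} is to minimize, over $x>0$,
\[
	\Phi_k(x):=f(x)+\langle\hat y^k,c(x)\rangle+\frac{\|c(x)\|^2}{2\rho_k}+\mu_k\sum_{i=1}^n b(x_i).
\]
The following is \cite[Alg.~3.1]{demarchi} with global solutions and fixed reduction factors.

\begin{alg}\label{alg}
The data are $\rho_0,\mu_0>0$, $\kappa_\rho,\kappa_\mu,\theta_\rho,\theta_\mu\in(0,1)$, a nonempty bounded set $Y\subset\R^m$, and $\varepsilon\ge0$.
For $k=0,1,2,\dots$:
\begin{enumerate}
\item Choose $\hat y^k\in Y$ and a global minimizer $x^k$ of $\Phi_k$.
\item Set $y^k=\hat y^k+c(x^k)/\rho_k$, $z_i^k=\mu_kb'(x_i^k)$, $C^k=\|c(x^k)\|$ and $V^k=\|\min\{x^k,-z^k\}\|$.
Stop if $C^k\le\varepsilon$ and $\min\{x^k,-z^k\}\le\varepsilon\mathbf 1$.
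\item \emph{Penalty test.} If $k=0$ or $C^k\le\max\{\varepsilon,\theta_\rho C^{k-1}\}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\kappa_\rho\rho_k$.
\item \emph{Barrier test.} If $k=0$ or $V^k\le\max\{\varepsilon,\theta_\mu V^{k-1}\}$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\kappa_\mu\mu_k$.
\end{enumerate}
\end{alg}

A \emph{run} is any sequence generated in this way, and a test \emph{fails} when its parameter is reduced.
Global minimizers are exactly stationary, so each run is admissible in \cite{demarchi} for any inner tolerances.
With $\varepsilon=0$ the algorithm never stops, because $x^k>0$ and $z^k<0$.
Throughout, we write
\[
	\bar\mu_j:=\mu_0\kappa_\mu^j,\qquad \bar y:=\sup_{y\in Y}\|y\| .
\]

\section{Convergence Analysis}\label{sec:convergence}

The results of this section rest on two assumptions:
\begin{enumerate}[label=(\textsc{a}\arabic*)]
\item\label{a1} Problem \eqref{eq:P} is feasible, and $f$ and $c$ are continuously differentiable.
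\item\label{a2} The iterates exist and lie in a bounded set, which does not depend on $\varepsilon$ when $\varepsilon\to0$ is considered.
\end{enumerate}
We begin with the comparison argument of \cite[Ch.~5]{bm}, keeping track of the barrier term.

\begin{lem}\label{lem:compare}
Consider a run with $\varepsilon=0$ under \ref{a1}--\ref{a2}. Then $c(x^k)\to0$.
If, in addition, $\mu_k\to0$ and there are $t_k>0$ with $t_k^2/\rho_k\to0$ and $\mu_kb(t_k)\to0$, then every limit point of $\{x^k\}$ is a global minimizer of \eqref{eq:P}.
\end{lem}
\begin{proof}
Along the run, $f$ and $c$ are bounded and the barrier is bounded below.
If $\rho_k$ is eventually constant, the penalty test gives $C^k\to0$.
Otherwise $\rho_k\to0$, and $\rho_k\Phi_k(x^k)\le\rho_k\Phi_k(x)$ yields $\limsup_k C^k\le\|c(x)\|$ for each $x>0$.
Letting $x$ tend to a feasible point proves the first claim.

For the second, let $\bar x$ be feasible.
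Then $t_k\to0$, $c(\bar x+t_k\mathbf 1)=O(t_k)$ and $b(\bar x_i+t_k)\le b(t_k)$.
Therefore
\[
	f(x^k)-o(1)\le\Phi_k(x^k)\le\Phi_k(\bar x+t_k\mathbf 1)\le f(\bar x)+o(1).\qedhere
\]
\end{proof}

The question is thus how long the barrier test can delay the decrease of $\mu_k$.

\begin{prop}\label{prop:rate}
Suppose \ref{a1}--\ref{a2}, $c(0)\ne0$ and $\Lup(b)<\infty$.
Then every run with $\varepsilon=0$ satisfies $\mu_k\to0$ and $\liminf_k\ln^2(1/\mu_k)/k\ge4\Gamma$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:compare} the origin is not a limit point.
Hence the largest coordinate of $x^k$ stays in an interval $[r,R]$ with $r>0$, and for some $a>0$
\[
	a\mu_k\le\min\{r,\mu_k|b'(R)|\}\le V^k\le\sqrt n\,h(\mu_k).
\]
Suppose that $\mu_k=\bar\mu_j$ during $N\ge2$ consecutive iterations.
The barrier test passes at all of them except possibly the last, so $a\bar\mu_j\le\theta_\mu^{N-2}\sqrt n\,h(\bar\mu_j)$.
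Thus each value $\bar\mu_j$ is used finitely often and, by Lemma~\ref{lem:h}, at most
$(\tfrac12+o(1))\,j\ln\kappa_\mu/\ln\theta_\mu$ times as $j\to\infty$.
Summing over the values used so far, $\mu_k=\bar\mu_j$ implies
\[
	k\le\Bigl(\frac14+o(1)\Bigr)j^2\,\frac{\ln\kappa_\mu}{\ln\theta_\mu}
	=(1+o(1))\frac{\ln^2(1/\mu_k)}{4\Gamma}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:below}
Suppose \ref{a1}--\ref{a2}, $c(0)\ne0$ and $\Lup(b)<\Lambda^\ast$.
Then every limit point of a run with $\varepsilon=0$ is a global minimizer of \eqref{eq:P}.
\end{thm}
\begin{proof}
Take $t_k=\kappa_\rho^{k/2}/(k+1)$.
Since $\rho_k\ge\rho_0\kappa_\rho^k$, we have $t_k^2/\rho_k\to0$.
Moreover,
\[
	\limsup_k\frac{\ln^2b(t_k)}{k}\le\frac{\Lup(b)\ln(1/\kappa_\rho)}{2}<4\Gamma .
\]
Proposition~\ref{prop:rate} now gives $\mu_kb(t_k)\to0$, and Lemma~\ref{lem:compare} applies.
\end{proof}

These proofs remain valid if $x^k$ minimizes $\Phi_k$ only up to an error in value that tends to zero.
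For positive tolerances, the counting argument of \cite{bmcomplexity} gives the following bound.

\begin{prop}\label{prop:upper}
Suppose \ref{a1}--\ref{a2} and $b(t)=-\ln t$.
Then Algorithm~\ref{alg} stops within $O(\ln^2(1/\varepsilon))$ iterations as $\varepsilon\to0$.
\end{prop}
\begin{proof}
We have $V^k\le\sqrt{n\mu_k}$, so the barrier test fails $O(\ln(1/\varepsilon))$ times.
Any other iteration $k\ge1$ with $V^k>\varepsilon$ has $V^k\le\theta_\mu V^{k-1}$.
A maximal string of such iterations has length $O(\ln(1/\varepsilon))$ and follows a failure or iteration $0$.
Hence $V^k>\varepsilon$ holds $O(\ln^2(1/\varepsilon))$ times.

Comparing $x^k$ with $\bar x+\sqrt{\rho_k}\,\mathbf 1$, for a feasible $\bar x$, gives $(C^k)^2=O(\rho_k(1+|\ln\rho_k|))$.
The same count therefore applies to $C^k>\varepsilon$.
The algorithm stops once neither inequality holds.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

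We first prescribe the outcomes of all tests and then build problems that produce them.

\subsection{A sawtooth schedule}

Let $b$ have order $p$ and put $\alpha=1/(p+2)$.
Fix
\[
	\beta\in\Bigl(\alpha,\frac1{p+1}\Bigr),\qquad
	\sigma\in(0,\theta_\mu),\qquad
	\vartheta\in\bigl(\max\{\theta_\rho,\sqrt{\kappa_\rho}\},1\bigr),
\]
and an integer $N\ge3$ with $(\sqrt{\kappa_\rho}/\vartheta)^{N-2}\le\theta_\rho$.
With $\nu=(\beta-\alpha)\ln\kappa_\mu/\ln\sigma$, divide the positive integers into \emph{blocks} $K_j=\{k_j,\dots,\bar k_j\}$, where
\[
	k_0=1,\qquad k_{j+1}=k_j+N+\lfloor\nu j\rfloor,\qquad \bar k_j=k_{j+1}-1 .
\]
The \emph{schedule} is the sequence $(\rho_k,\mu_k)$ obtained if the barrier test fails exactly at $k_0,k_1,k_2,\dots$ and the penalty test passes exactly at $0,k_1,k_2,\dots$.
In particular, $\mu_{k_j}=\bar\mu_j$, and $\mu_k=\bar\mu_{j+1}$ on the rest of $K_j$.
For $k\in K_j$ define
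\begin{equation}\label{eq:uk}
	u_k:=h(\mu_k)\,\sigma^{k-k_j},\qquad
	\zeta_k:=\mu_k|b'(u_k)|-u_k ,
\end{equation}
and set $u_0:=u_1$.

\begin{lem}\label{lem:schedule}
The schedule has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $k\in K_j$ and $k\to\infty$,
\[
	k\sim\frac{\nu j^2}2,\qquad
	\ln\frac1{\rho_k}\sim k\ln\frac1{\kappa_\rho},\qquad
	\ln^2\frac1{\mu_k}\sim\frac{2\ln\kappa_\mu\ln\sigma}{\beta-\alpha}\,k .
\]
If $p=0$, the last coefficient tends to $4\Gamma$ as $\beta\to1$ and $\sigma\to\theta_\mu$.
\item We have $u_k\to0$ and $\inf_ku_k/\mu_k>0$.
On each block, $\zeta_k$ starts from zero and increases, and $\max_{k\in K_j}\zeta_k$ decays at least geometrically in $j$.
\item There is $\eta\in(0,1)$ with the following property.
If $k\ge1$ and $u_i\le V^i\le(1+\eta)u_i$ for $i=k-1,k$, then $V^k>\theta_\mu V^{k-1}$ if and only if $k\in\{k_0,k_1,\dots\}$.
\end{enumerate}
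\end{lem}
\begin{proof}
Part (i) follows by summing the block lengths.
For (ii), note that $u_k\le h(\mu_k)\to0$ and $\zeta_{k_j}=0$.
On the rest of the block $\mu_k$ is constant and $u_k<h(\mu_k)$ decreases, so $\zeta_k$ is positive and increasing.
By Lemma~\ref{lem:h}, for $k\in K_j$,
\[
	u_k\ge h(\bar\mu_{j+1})\sigma^{N+\nu j}=\bar\mu_j^{\,\beta+o(1)},
	\qquad
	\zeta_k\le\bar\mu_j^{\,1-(p+1)\beta+o(1)},
\]
and $\beta\le(p+1)\beta<1$.
For (iii), we have $u_k\ge u_{k-1}$ at the start of a block and $u_k\le\sigma u_{k-1}$ elsewhere.
It suffices to take $(1+\eta)\sigma\le\theta_\mu$ and $(1+\eta)\theta_\mu<1$.
\end{proof}

\subsection{Barriers above the threshold}

\begin{thm}\label{thm:above}
Let $b$ be a barrier of finite order with $\Llo(b)>\Lambda^\ast$.
Fix any data for Algorithm~\ref{alg} with $Y\subset\R$ and $\varepsilon=0$.
There are $f,c\in C^\infty(\R^2;\R)$ such that $c(0)\ne0$, all subproblems have global minimizers, and \eqref{eq:P} has minimum value $-1$, but every run converges to a feasible point with objective value $0$.
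\end{thm}

The problem has variables $(w,u)$.
Along the $w$-axis lies a sequence of wells, and the $k$-th subproblem selects the $k$-th well.
There the constraint value and the slope of $f$ in $u$ are chosen to produce the scheduled test outcomes.
The true solution lies in a separate region, where the constraint forces $u=0$ and the barrier makes the cost too high at every iteration.

\begin{proof}
By Lemmas~\ref{lem:h} and~\ref{lem:schedule}(i), we can choose $\beta$ and $\sigma$ such that the schedule satisfies
\begin{equation}\label{eq:blowup}
	\mu_kb(\sqrt{\rho_k})\to\infty .
\end{equation}
Indeed, $\liminf_k\ln^2b(\sqrt{\rho_k})/k\ge\frac12\Llo(b)\ln(1/\kappa_\rho)$, which exceeds $4\Gamma$ and is infinite if $p>0$.
Until Step~6, $(\rho_k,\mu_k)$ denotes the schedule and $\hat y^k\in Y$ is arbitrary.
By Lemma~\ref{lem:schedule}(ii), we can fix $W\ge1$ with
\begin{equation}\label{eq:W}
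	\mu_k|b'(W)|\le\eta u_k\qquad\text{for all }k .
\end{equation}
Three large constants $A$, $M$ and $L$ will be chosen, in this order.
We call a sequence indexed by $l$ \emph{negligible} if it is $O(e^{-a\sqrt l})$ for some $a>0$, with constants independent of $M$ and $L$.
A sequence that decays geometrically in the block index is negligible.

\smallskip\noindent\emph{Step 1: the wells.}
For $w>W$ write $s=1/(w-W)$.
Define
\[
	I_l:=\{w>W:|s-l|\le\tfrac14\}\quad(l\ge1),\qquad
	\omega(w):=Me^{-s^{1/3}}\sin^2(\pi s),
\]
with $\omega(w):=0$ for $w\le W$. The function $\omega$ is $C^\infty$.
Put $\tilde b(w):=b(w)-b(W+2)$ and, for $\zeta\ge0$,
\begin{align*}
	\Psi(\zeta,\mu)&:=\min_{u>0}\bigl\{\zeta u+\tfrac12u^2+\mu b(u)\bigr\},\\
	S_l(\mu)&:=\Psi(\zeta_l,\mu)+\min_{w\in I_l}\bigl\{\omega(w)+\mu\tilde b(w)\bigr\}.
\end{align*}
The minimizer $U(\zeta,\mu)$ in the definition of $\Psi$ is the unique root of $\zeta+u=\mu|b'(u)|$.
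It is nondecreasing in $\mu$, and
\begin{equation}\label{eq:U}
	\partial_\zeta\Psi=U\in(0,h(\mu)],\qquad U(\zeta_k,\mu_k)=u_k .
\end{equation}
The minimum over $I_l$ lies in $[0,\mu\tilde b(W)]$, because $\omega$ vanishes at $s=l$.

There is a decreasing geometric sequence $\{m_j\}$, independent of $A$, $M$ and $L$, such that
\begin{equation}\label{eq:m}
	\max\bigl\{|S_l(\mu)|,\ \mu\tilde b(W),\ \bar y^2\rho_l\bigr\}\le m_j
	\qquad\text{for } l\ge k_j,\ 0<\mu\le\bar\mu_j .
\end{equation}
Only the bound on $\Psi(\zeta_l,\mu)$ needs an argument.
The tangent to $b$ at $1$ gives $\Psi\ge-O(\mu)$.
For the upper bound, insert $u=h(\bar\mu_j)$ and use $b(u)\le b(1)+|b'(u)|$, which holds by convexity.
This gives $\Psi\le\zeta_lu+u^2/2+\bar\mu_j|b(1)|+u$, and each term decays geometrically in $j$.

\smallskip\noindent\emph{Step 2: selection by the penalty parameter.}
Define $\gamma_l>0$ by $\gamma_{\bar k_j}^2=Am_j\rho_{\bar k_j}$ and, for $l,l+1$ in the same block,
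\[
	\gamma_{l+1}=\vartheta\gamma_l\ \text{ if }\rho_{l+1}<\rho_l,
	\qquad
	\gamma_{l+1}=\gamma_l\ \text{ if }\rho_{l+1}=\rho_l .
\]
Since $\vartheta^2>\kappa_\rho$, we have
\begin{equation}\label{eq:gamma}
	Am_j(\kappa_\rho/\vartheta^2)^{|K_j|}\le\gamma_l^2/\rho_l\le Am_j\qquad(l\in K_j).
\end{equation}
Between the first and last index of $K_{j+1}$ there are $|K_{j+1}|-2\ge N-2$ penalty reductions. Hence
\begin{equation}\label{eq:drop}
	\gamma_{k_{j+1}}\le(\sqrt{\kappa_\rho}/\vartheta)^{N-2}\gamma_{\bar k_j}\le\theta_\rho\gamma_{\bar k_j}.
\end{equation}
So $\{\gamma_l\}$ is nonincreasing and negligible.
Define $F_l$ by
\[
	F_{l+1}-F_l=\tfrac14\bigl(\rho_l^{-1}+\rho_{l+1}^{-1}\bigr)\bigl(\gamma_l^2-\gamma_{l+1}^2\bigr),
	\qquad F_l\to0 .
\]
The increments are negligible by \eqref{eq:gamma}, so $\{F_l\}$ is well defined and negligible.
For $Q_k(l):=F_l+\hat y^k\gamma_l+\gamma_l^2/(2\rho_k)$ we compute
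\[
	Q_k(l+1)-Q_k(l)=\frac{\gamma_l^2-\gamma_{l+1}^2}{2}
	\left[\frac{\rho_l^{-1}+\rho_{l+1}^{-1}}2-\frac1{\rho_k}-\frac{2\hat y^k}{\gamma_l+\gamma_{l+1}}\right].
\]
This vanishes for $l\in\{k_1,k_2,\dots\}$.
For any other $l$, put $d_l=(\kappa_\rho^{-1}-1)/\rho_l$.
The first two terms in the bracket add up to at least $d_l/2$ if $l\ge k$, and to at most $-d_l/2$ if $l<k$.
By \eqref{eq:gamma}, $\gamma_l^2/\rho_l^2\ge Ae^{-O(\sqrt l)}/\rho_l$, and $\rho_l$ decays geometrically.
Thus, for large $A$, the third term is at most $d_l/4$ in absolute value, for all $l$.

Consequently $Q_k$ does not decrease as its argument moves away from $k$.
Between $l$ and $l+1$, with $l\notin\{k_1,k_2,\dots\}$, it rises by at least $d_l(\gamma_l^2-\gamma_{l+1}^2)/8>0$.
For $l=\bar k_r$, this rise is at least $(\kappa_\rho^{-1}-1)(1-\theta_\rho^2)Am_r/8$ by \eqref{eq:drop}.
We fix $A$ so large that this also exceeds $8m_r$.

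\smallskip\noindent\emph{Step 3: compensation of the barrier.}
For $l\in K_j$ let $D_l:=S_l(\bar\mu_j)-S_l(\bar\mu_{j+1})$.
This increases strictly along the block.
Indeed, $\Psi(\zeta,\bar\mu_j)-\Psi(\zeta,\bar\mu_{j+1})$ is nondecreasing in $\zeta$, because $\partial_\zeta\Psi=U$ is nondecreasing in $\mu$.
The remaining part of $D_l$ lies in the interval $(\bar\mu_j-\bar\mu_{j+1})\,\tilde b(I_l)$, and $I_{l+1}$ is strictly to the left of $I_l$.

Choose $0<\delta_j<\min\{m_j,D_{k_j+1}-D_{k_j}\}$ and set
\[
	G_{k_j}:=\delta_j-S_{k_j}(\bar\mu_{j+1}),\qquad
	G_l:=-S_l(\bar\mu_{j+1})\quad(l\in K_j\setminus\{k_j\}).
\]
Then $|G_l|\le2m_j$ on $K_j$.
Let $k\in K_j$ and $H_k(l):=G_l+S_l(\mu_k)$.
\begin{itemize}
\item If $k\ne k_j$, then $H_k$ vanishes on $K_j\setminus\{k_j\}$, while $H_k(k_j)=\delta_j>0$.
\item If $k=k_j$, then $H_k(l)=D_l>D_{k_j}+\delta_j=H_k(k)$ for $l\in K_j\setminus\{k_j\}$.
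\item If $l\in K_i$ with $i\ne j$, let $r=\min\{i,j\}$.
Then $H_k(l)-H_k(k)\ge-6m_r$ by \eqref{eq:m}.
Also $Q_k(l)-Q_k(k)\ge8m_r$, since the step from $\bar k_r$ to $k_{r+1}$ lies between $k$ and $l$.
\end{itemize}
By Step~2, $Q_k(l)=Q_k(k)$ with $l\in K_j\setminus\{k\}$ requires $\{k,l\}=\{k_j,k_j+1\}$, and the first two items break this tie.
Hence $E_k:=Q_k+H_k$ satisfies
\begin{equation}\label{eq:select}
	E_k(l)>E_k(k)\quad(l\ne k),\qquad
	E_k(l)\ge E_k(k)+2m_j\quad(l\notin K_j).
\end{equation}
By \eqref{eq:m} and \eqref{eq:gamma}, $E_k(k)\le\bar E$ for a constant $\bar E$ independent of $k$, $\hat y^k$, $M$ and $L$.

\smallskip\noindent\emph{Step 4: the problem.}
Fix a $C^\infty$ function $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$.
For a negligible sequence $a=\{a_l\}$ define
\[
	\II a(w):=(1-\chi(s-l))\,a_l+\chi(s-l)\,a_{l+1}\qquad(l\le s\le l+1),
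\]
with $\II a(w):=a_1$ for $0<s\le1$ and $\II a(w):=0$ for $w\le W$.
Then $\II a=a_l$ on $I_l$.
On $l\le s\le l+1$, each derivative of $\II a$ is bounded by a polynomial in $l$ times $|a_l|+|a_{l+1}|$.
All derivatives therefore tend to zero at $W$, and $\II a$ is $C^\infty$.

With $\chi_1=\chi(w-W-2)$ and $\chi_2=\chi(w-W-3)$, let
\begin{align*}
	g(w)&:=(1-\chi_2)\bigl(\II(F+G)(w)+\omega(w)\bigr)+\chi_2\bigl((w-W-4)^2-1\bigr),\\
	f(w,u)&:=g(w)+\II\zeta(w)\,u+\tfrac12u^2,\\
	c(w,u)&:=(1-\chi_1)\,\II\gamma(w)+\chi_1Lu+\chi(W-w).
\end{align*}
These functions are $C^\infty$ and $c(0,0)=1$.
On $[W+\frac43,W+4]$ we have $\omega\ge M/6$.
For large $M$, it follows that $g\ge0$ on $[W+\frac43,W+3]$ and that $g(w)\ge(w-W-4)^2-1$ for $w\ge W+3$.
Since $\II\zeta\ge0$, the objective grows quadratically on the orthant, so every subproblem has a global minimizer.

Feasible points with $w\le W$ have $f=u^2/2\ge0$.
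All other feasible points have $\chi_1=1$ and $u=0$, hence $f\ge-1$.
Thus $(W+4,0)$ is a global minimizer with value $-1$, while $(W,0)$ is feasible with value $0$.

\smallskip\noindent\emph{Step 5: the subproblem solutions.}
Let $k\in K_j$ and $\phi_k(w):=\min_{u>0}\Phi_k(w,u)-\mu_kb(W+2)$.
By construction, $\min_{I_l}\phi_k=E_k(l)$.
We show that $\phi_k>E_k(k)$ outside the wells, using
\begin{equation}\label{eq:young}
	\hat y^kc+\frac{c^2}{2\rho_k}\ge\frac{c^2}{4\rho_k}-\bar y^2\rho_k .
\end{equation}

(a) If $w\le W$, then \eqref{eq:young}, \eqref{eq:m} and \eqref{eq:select} give
\[
	\phi_k(w)\ge\Psi(0,\mu_k)+\mu_k\tilde b(W)-m_j=\lim_{l\to\infty}E_k(l)-m_j>E_k(k).
\]

(b) Let $w$ lie in the gap between $I_{l+1}$ and $I_l$, with $l+1\in K_i$.
There $\gamma_{l+1}\le c\le\gamma_l$, so \eqref{eq:U} and \eqref{eq:m} give $\phi_k(w)\ge E_k(l+1)+\omega(w)-e_l-m_j$, where
\[
	e_l:=|F_l+G_l-F_{l+1}-G_{l+1}|+\bar y\gamma_l+h(\mu_0)|\zeta_l-\zeta_{l+1}| .
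\]
The sequence $e_l+m_i$ is negligible, while $\omega\ge\frac M2e^{-(l+1)^{1/3}}$ on the gap.
For large $M$ we therefore have $\omega>e_l+m_i$ on every gap, and so $\phi_k(w)>E_k(l+1)+m_i-m_j$.
By \eqref{eq:select}, the right-hand side is at least $E_k(k)$, both for $i\le j$ and for $i>j$.

(c) If $W+\frac43<w\le W+3$, then $\phi_k(w)\ge M/6-O(1)$ by \eqref{eq:young}, uniformly in $k$, $\hat y^k$, $M$ and $L$.
This exceeds $\bar E$ for large $M$, which we now fix.

(d) If $w>W+3$, then $c=Lu$ and $\II\zeta(w)=\zeta_1=0$.
Both $g(w)+\mu_k\tilde b(w)$ and $u^2/2+\mu_kb(u)$ are bounded below, uniformly in $k$.
Distinguishing whether or not $u\ge\sqrt{\rho_k/L}$, we obtain from \eqref{eq:young} that
\[
	\phi_k(w)\ge\min\Bigl\{L/4,\ \mu_kb\bigl(\sqrt{\rho_k/L}\bigr)\Bigr\}-O(1),
\]
uniformly in $k$, $\hat y^k$ and $L$.
By \eqref{eq:blowup} and $b(0+)=\infty$, we have $\inf_k\mu_kb(\sqrt{\rho_k/L})\to\infty$ as $L\to\infty$.
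We fix $L$ so large that $\phi_k(w)>\bar E$.

Together with \eqref{eq:select} and \eqref{eq:U}, this shows that for $k\ge1$ all global minimizers of $\Phi_k$ lie in $I_k\times\{u_k\}$, whatever $\hat y^k\in Y$.
Since $(\rho_0,\mu_0)=(\rho_1,\mu_1)$, those of $\Phi_0$ lie in $I_1\times\{u_1\}$.

\smallskip\noindent\emph{Step 6: the run.}
Suppose that a run has followed the schedule up to iteration $k$.
By Step~5 and \eqref{eq:W}, for all $i\le k$,
\[
	C^i=\gamma_i,\qquad u_i\le V^i\le(1+\eta)u_i ,
\]
where $\gamma_0:=\gamma_1$.
By Lemma~\ref{lem:schedule}(iii), the barrier test at $k$ has the scheduled outcome.
The penalty test passes for $k\in\{k_1,k_2,\dots\}$ by \eqref{eq:drop}.
For any other $k\ge1$ it fails, since $\gamma_k\ge\vartheta\gamma_{k-1}>\theta_\rho\gamma_{k-1}$.
By induction every run follows the schedule, and hence $x^k\to(W,0)$.
\end{proof}

\subsection{Outer iterations}

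We next show that Proposition~\ref{prop:upper} is tight, with the multiplier estimate used in \cite[\S5]{demarchi}.
Here the sawtooth is driven by the convergence of the multipliers.

\begin{thm}\label{thm:outer}
Let $b(t)=-\ln t$, let $Y\subset\R$ be a compact interval of positive length, and let $\hat y^{k+1}$ be the projection of $y^k$ onto $Y$.
Fix $\hat y^0\in Y$ and all other data of Algorithm~\ref{alg} except $\varepsilon$.
There is a problem with four variables, a $C^\infty$ objective and one linear equality, satisfying \ref{a1}--\ref{a2}, on which the algorithm needs at least $\ln^2(1/\varepsilon)/(5\Gamma)$ iterations for all small $\varepsilon>0$.
Each subproblem encountered has exactly one stationary point, and the penalty parameter is never reduced.
For $\varepsilon=0$, the iterates converge to a global minimizer at which the LICQ holds.
\end{thm}
\begin{proof}
Take $\mu_k$ and $u_k$ from the schedule, with $\beta$ and $\sigma$ such that the last coefficient in Lemma~\ref{lem:schedule}(i) is below $5\Gamma$.
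Here $h(\mu)=\sqrt\mu$.
Choose $y^\ast\in Y\setminus\{\hat y^0\}$, put $\tau=\theta_\rho/2$, and define $a>0$ by $a\rho_0/(1+a\rho_0)=\tau$.
Set
\[
	\xi_k:=\frac{\rho_0(y^\ast-\hat y^0)}{1+a\rho_0}\,\tau^k .
\]
Interpolating with $\chi$ as above gives a $C^\infty$ function $\tilde\lambda\colon\R\to(0,1]$, with bounded derivatives of every order, such that $\tilde\lambda(k)=u_k^2/\mu_k$ for all $k\ge0$.
For $\xi\ne0$ let $\lambda(\xi):=\tilde\lambda(\ln|\xi/\xi_0|/\ln\tau)$.
With $c=c(x):=x_3-x_4$ and a large constant $W$, define
\begin{align*}
	R(x)&:=e^{-1/c^2}\bigl(x_1-\lambda(c)x_2\bigr)^2,\\
	f(x)&:=x_1x_2+(x_3x_4-W)^2+\tfrac a2c^2-y^\ast c+R(x),
\end{align*}
where $R:=0$ if $c=0$.
Each derivative of $\lambda$ grows at most like a power of $1/|\xi|$ as $\xi\to0$, so $f$ is $C^\infty$.

Suppose that iteration $k$ has $\rho_k=\rho_0$, the scheduled $\mu_k$, and $y^\ast-\hat y^k=\tau^k(y^\ast-\hat y^0)$.
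At a stationary point of $\Phi_k$ with $c\neq0$,
\[
	0=x_1\partial_1\Phi_k-x_2\partial_2\Phi_k=2e^{-1/c^2}(x_1-\lambda x_2)(x_1+\lambda x_2).
\]
So $R=0$ at every stationary point, and $\nabla R=0$ there because $R\ge0$.
The pair $(q,c)$ with $q=x_3x_4$ is a global coordinate system for $(x_3,x_4)>0$.
In these coordinates $\Phi_k-R$ is a sum of strictly convex functions of $x_1x_2$, $q$ and $c$.
Its stationarity conditions are
\[
	x_1x_2=\mu_k,\qquad 2q(q-W)=\mu_k,\qquad c=\xi_k .
\]
Since $\xi_k\ne0$, the condition $R=0$ gives $x_1=u_k$ and $x_2=\mu_k/u_k\ge u_k$.
This single point minimizes both $\Phi_k-R$ and $R$, so it is $x^k$.

The first two components of $\min\{x^k,-z^k\}$ equal $u_k$.
The other two are at most $\mu_k/(\sqrt W-|\xi_0|)$, which for large $W$ is at most $\eta u_k$ for all $k$.
Hence $u_k\le V^k/\sqrt2\le(1+\eta)u_k$.
As long as $u_k>\varepsilon$, the algorithm does not stop and the barrier test has the scheduled outcome.
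The penalty test passes because $C^k=|\xi_k|$.
Moreover, $y^k=y^\ast-\tau(y^\ast-\hat y^k)\in Y$, which completes the induction step.

Let $k$ be the first index with $u_k\le\varepsilon$.
Lemma~\ref{lem:schedule}(i)--(ii) gives $\ln^2(1/\varepsilon)\le5\Gamma k$ for small $\varepsilon$.
Then also $|\xi_k|\le\varepsilon$, so the algorithm stops at this index, and the run is an initial segment of the run with $\varepsilon=0$.
The latter converges to $(0,0,\sqrt W,\sqrt W)$, since $x_2^k=\zeta_k+u_k\to0$.
At this point the LICQ holds and $f=0$, while $f\ge0$ on the feasible set.
\end{proof}

\subsection{A feasible origin}

The logarithmic barrier is always below the threshold.
Nevertheless, the condition $c(0)\ne0$ cannot be removed from Theorem~\ref{thm:below} even for this barrier.
The inequalities below hold, for instance, for the values $\theta_\rho=\kappa_\rho=1/2$ of \cite[\S5]{demarchi} together with $\theta_\mu=\kappa_\mu=3/4$.

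\begin{prop}\label{prop:origin}
Let $b(t)=-\ln t$, $\varepsilon=0$, $\theta_\rho^2<\kappa_\rho\kappa_\mu$ and $\kappa_\rho<\theta_\mu^2$.
Consider minimizing $x\in\R$ subject to $x(1-x)=0$ and $x\ge0$.
If $\rho_0$ is sufficiently small, given the other data, then every run has the maximizer $x=1$ as a limit point.
\end{prop}
\begin{proof}
From $\Phi_k(x^k)\le\Phi_k(1)=1$ and \eqref{eq:young}, the iterates are bounded and $c(x^k)^2=O(\rho_k)$, uniformly for $\rho_0\le1$.
By Lemma~\ref{lem:compare}, the only possible limit points are $0$ and $1$.
Stationarity of $x=x^k$ reads
\[
	\mu_k=x+x(1-2x)\bigl(\hat y^k+x(1-x)/\rho_k\bigr).
\]
For a small $\delta>0$, call $k$ \emph{low} if $x^k\le\delta$ and $\rho_k\le\delta\mu_k$.
For low $k$, the ratio $X=x^k/\sqrt{\rho_k\mu_k}$ satisfies $1=O(\sqrt\delta)X+(1+O(\delta))X^2$.
Hence $x^k$, $C^k$ and $V^k$ all equal $(1+O(\sqrt\delta))\sqrt{\rho_k\mu_k}$.
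By the assumptions on the parameters, we can fix $\delta$ so that the following hold.
If $k-1$ and $k$ are low, the penalty test fails at $k$.
If $k-2$, $k-1$ and $k$ are low, then $\rho_k=\kappa_\rho\rho_{k-1}$ and the barrier test passes at $k$.

Put $\pi_k:=\mu_k\ln(1/\rho_k)$.
For small $\rho_0$ we have $\pi_0>1$, and $\pi_k\ge\kappa_\mu^3$ implies $\rho_k\le\delta\mu_k$.
If also $\pi_k\le1$, then $k$ is low.
Indeed, as $\rho_0\to0$ we have $\Phi_k(\rho_k^{2/3})\le\frac23+o(1)$, whereas $x^k>\delta$ would give $x^k=1+o(1)$ and $\Phi_k(x^k)\ge1-o(1)$.

Always $\pi_{k+1}\ge\kappa_\mu\pi_k$, and $\pi_{k+1}\ge\pi_k$ when the barrier test passes.
In a maximal string of iterations with $\pi_k\le1$, the first three values therefore exceed $\kappa_\mu^3$.
By induction, the barrier test passes from the third iteration of the string on.
Thus $\pi_k\ge\kappa_\mu^3$ for all $k$.

If $x^k\to0$, then all large $k$ are low, so $\mu_k$ is eventually constant.
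But then $\Phi_k(x^k)\ge-\mu_k\ln x^k-O(1)\to\infty$, contradicting $\Phi_k(x^k)\le1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The stationarity theory of the regularized interior point method does not depend on the barrier, but its global optimality does.
For problems whose origin is infeasible, the dividing line among barriers of finite order is the growth rate \eqref{eq:threshold}.

The defect can be repaired.
Lemma~\ref{lem:compare} uses nothing about the barrier update except $\mu_k\le\mu_0$.
So, under \ref{a1}--\ref{a2}, additionally imposing
\[
	\mu_k\le\frac{2^{-k}}{\max\{1,\,b(2^{-k}\sqrt{\rho_k})\}}
\]
restores global optimality for every barrier, whether or not the origin is feasible.

Our theorems do not cover barriers with $\Llo(b)\le\Lambda^\ast\le\Lup(b)$, nor barriers above the threshold that have no finite order.
The problems in Theorems~\ref{thm:above} and~\ref{thm:outer} are smooth but not analytic, and their runs are shown to be forced only under exact subproblem solutions.
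We leave open what the threshold becomes for polynomial problems with unique subproblem solutions.

\begin{thebibliography}{9}\small

\bibitem{elastic}
E.~G. Birgin, A.~De~Marchi, and P.~Mehlitz,
Elastically safeguarded augmented Lagrangian methods,
arXiv:2607.02697, 2026.

\bibitem{bfm}
E.~G. Birgin, C.~A. Floudas, and J.~M. Mart\'inez,
Global minimization using an augmented Lagrangian method with variable lower-level constraints,
\emph{Mathematical Programming} 125 (2010), 139--162.

\bibitem{bm}
E.~G. Birgin and J.~M. Mart\'inez,
\emph{Practical Augmented Lagrangian Methods for Constrained Optimization},
SIAM, 2014.

\bibitem{bmcomplexity}
E.~G. Birgin and J.~M. Mart\'inez,
Complexity and performance of an augmented Lagrangian algorithm,
\emph{Optimization Methods and Software} 35 (2020), 885--920.

\bibitem{demarchi}
A.~De~Marchi,
Regularized interior point methods for constrained optimization and control,
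arXiv:2210.15825, 2022.

\bibitem{dt}
A.~De~Marchi and A.~Themelis,
A penalty barrier framework for nonconvex constrained optimization,
arXiv:2406.09901, 2024.

\bibitem{fm}
A.~V. Fiacco and G.~P. McCormick,
\emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques},
Wiley, 1968.

\bibitem{hhy}
G.~Haeser, O.~Hinder, and Y.~Ye,
On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods,
arXiv:1707.07327, 2017.

\end{thebibliography}

\end{document}
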